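\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bo}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bbstar}{\mathbf{b}^\star}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cJ}{\mathcal{J}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
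\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\dist}{\mathsf{dist}}\newcommand{\Gs}{\Gamma_\star(\cH)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Argmin}{Argmin}\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On the nonsymmetric metric resolvent: exact convergence conditions, rates and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

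\begin{document}
\maketitle

\begin{abstract}
We determine all metrics $\cQ$ and corrections $\cM$ for which the generalized metric resolvent iteration converges on every solvable monotone inclusion. In finite dimension, they are exactly the pairs that satisfy the sufficient conditions of He and Yuan. In an infinite-dimensional Hilbert space, restricting to convex minimization admits no further pair. In particular, if a coercive metric has any nonzero skew part, even an arbitrarily small one of rank two, then the proximal iterates of some smooth convex function with a minimizer tend to infinity in norm, and the $O(1/k)$ rate of the objective value fails. The best rate exponent lies between $(1+\tau^2)^{-1/2}$ and $(1+c\tau^2)^{-1/2}$, where $\tau$ is the essential norm of the normalized skew part and $c>0$ is an absolute constant. We further show that, among smooth nonlinear metrics, only the Bregman ones retain the usual estimates. Applications to preconditioned gradient, prediction-correction and augmented Lagrangian methods are given.
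\end{abstract}

\section{Introduction}

\subsection{Metric resolvent and the role of symmetry}
Let $\cA$ be a maximally monotone operator on a real Hilbert space $\cH$. Many methods for the inclusion $\bo\in\cA\bbstar$ evaluate a metric resolvent
\begin{equation}\label{t}
\cT:=(\cA+\cQ)^{-1}\cQ
\end{equation}
and then apply a linear correction:
\begin{equation}\label{gen}
\bb^{k+1}:=\bb^k+\cM(\cT\bb^k-\bb^k).
\end{equation}
Xue \cite{xue} studied this scheme in finite dimension as a common form of ADMM, primal-dual and Bregman iterations. A distinctive feature of that work is that the metric $\cQ$ may be an arbitrary square matrix. Its convergence theorems nevertheless rest on a symmetry hypothesis. For $\cM=\cI$ and $\cA=\partial h$, the $O(1/k)$ rate is proved for symmetric positive definite $\cQ$ \cite[Theorem 3.2]{xue}. For general $\cM$, convergence is proved in \cite[Theorem 5.3]{xue} when
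\begin{equation}\label{sg}
\cS:=\cQ\cM^{-1}\qquad\text{and}\qquad\cG:=\cQ+\cQ^\top-\cM^\top\cQ
\end{equation}
are symmetric and positive definite. These are the conditions of the prediction-correction framework of He and Yuan \cite{hy12,hy22}.

Is symmetry needed by the algorithm, or only by the proof? For convex minimization, one might expect the latter. With $\cM=\cI$, every coercive $\cQ$ gives a descent method, and its iterates are bounded on every convex quadratic with a minimizer (Remark~\ref{r_quad}). The purpose of this paper is to show that the algorithm itself needs symmetry, and to measure what is lost without it.

\subsection{Contributions}
Our main result, Theorem~\ref{t_main}, characterizes the pairs of bounded linear operators $(\cQ,\cM)$ for which \eqref{gen} is well defined and converges weakly to a solution of every solvable monotone inclusion. The condition is that $\cM$ is invertible, $\cS$ is symmetric and coercive, and $\ip{\cG\bb}{\bb}>0$ for $\bb\ne\bo$. If $\dim\cH=\infty$, the same condition is necessary already for convex minimization.

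The essential step is Theorem~\ref{t_div}: any asymmetry of a coercive $\cS$ makes the iterates of some smooth convex function tend to infinity. A single plane on which $\cS$ is not symmetric is enough. In $\R^n$, the same construction makes the constant of any $O(1/k)$ bound grow like a power of $n$ (Corollary~\ref{c_fin}).

We then estimate the rate for $\cM=\cI$ in infinite dimension. There are three regimes (Theorem~\ref{t_bp} and Corollary~\ref{c_rate}):
\begin{center}
\begin{tabular}{lll}
\hline
$\cQ-\cQ^\top$ & iterates & objective value\\ \hline
zero & converge weakly & $O(1/k)$\\
compact, nonzero & may tend to infinity & $O(k^{-1+\eps})$ for all $\eps>0$, but not always $O(1/k)$\\
not compact & may tend to infinity & may be as slow as $k^{-\rho}$ with $\rho<1$\\ \hline
\end{tabular}
\end{center}
In the last regime, our upper and lower bounds on the exponent agree up to an absolute factor in the essential norm of the skew part. Finally, Theorem~\ref{t_breg} extends the necessity of symmetry to nonlinear metrics.

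\subsection{Related work}

\paragraph{Relation with \cite{xue,hy12,hy22}} These works use the conditions on \eqref{sg} as a sufficient criterion and as a recipe for designing algorithms. We prove the converse, which to our knowledge is new. Our proof of sufficiency combines their contraction inequality with a theorem of Bruck \cite{bruck}, which allows $\cG$ to be positive without being coercive.

\paragraph{Relation with \cite{lp,bad,bc,gis}} Nonsymmetric and nonlinear metrics are handled in these papers by adding a correction, typically a projection onto a separating half-space. Our results show that a correction cannot be omitted in general, even for minimization.

\paragraph{Relation with \cite{hyy,chyy,ryu}} The divergence examples of \cite{hyy,chyy} concern particular saddle-point algorithms. Ryu \cite{ryu} characterizes unconditional convergence within a class of two-operator splittings. Our tests with subspaces and skew matrices in Section~\ref{s_gen} are of this familiar kind. They do not show that symmetry is necessary for minimization, which requires a nonlinear construction.

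\paragraph{Relation with \cite{roc,baillon78,guler}} For a symmetric metric, the proximal iterates converge weakly \cite{roc}. Baillon \cite{baillon78} and G\"uler \cite{guler} showed, for the flow and the iteration respectively, that the convergence need not be strong. Their trajectories keep turning into new orthogonal directions. Ours do so too, and in addition use the skew part to gain norm.

\paragraph{Relation with \cite{dddl,bdlm,bp,thg}} Definition~\ref{d_adm} below is a nonsymmetric variant of the inequality that makes proximal sequences self-contracted \cite{dddl}. Building a convex function along nested convex sets by letting its slopes decay very fast is a known idea, see \cite{bdlm,bp}. Proposition~\ref{p_track} is a version suited to \eqref{gen}. In Theorem~\ref{t_low} we specify a trajectory by its inner products and interpolate by a supremum of linear functions, as in performance estimation \cite{thg}.

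\paragraph{Relation with \cite{bcln,lrs}} Singular metrics are useful when $\cA$ is suitably matched to $\cQ$. We ask for convergence on all problems, and Proposition~\ref{p_well} shows that this excludes singular metrics.

\subsection{Notations}
We follow \cite{book} for convex analysis. All linear operators are bounded, and $\cQ^\top$ is the adjoint of $\cQ$. We call $\cQ$ \emph{symmetric} if $\cQ^\top=\cQ$ and \emph{skew} if $\cQ^\top=-\cQ$. It is \emph{positive} if $\ip{\cQ\bb}{\bb}>0$ for all $\bb\neq\bo$, and \emph{coercive} if $\ip{\cQ\bb}{\bb}\ge\mu\|\bb\|^2$ for some $\mu>0$ and all $\bb$. The last two notions do not include symmetry. A coercive operator has a coercive inverse. We write
\[
\cQ_s:=\tfrac12(\cQ+\cQ^\top),\qquad \ip{\ba}{\bb}_\cQ:=\ip{\cQ\ba}{\bb},\qquad\|\bb\|_\cQ^2:=\ip{\bb}{\bb}_\cQ .
\]
The class of proper, lower semicontinuous convex functions \emph{having a minimizer} is $\Gs$, and $\iota_V$ is the indicator function of $V$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The \emph{orbit} of $h$ is the sequence \eqref{gen} with $\cA=\partial h$. The following notion is central.

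\begin{definition}\label{d_adm}
Let $\cS$ be coercive. A finite or infinite sequence $\bx_0,\bx_1,\dots$ in $\cH$ is an \emph{$\cS$-admissible polygon} if, for every $j\ge1$, there is $m_j>0$ such that
\[
\ip{\bx_j-\bx_{j-1}}{\by-\bx_j}_\cS\ge m_j\qquad\text{for all }\by\in\{\bo\}\cup\{\bx_i:i>j\}.
\]
\end{definition}

\section{The nonsymmetric metric resolvent}
This section identifies the metrics for which \eqref{t} is always defined, and then constructs divergent orbits.

\subsection{Well-posedness}

\begin{lemma}\label{l_orth}
Let $\cR$ be positive but not coercive, and let $\cF_1,\dots,\cF_n$ be linear operators. Then there is an orthonormal sequence $\{\be_j\}_{j\ge1}$ such that $\|\cR\be_j\|\ge j\ip{\cR\be_j}{\be_j}$, and $\ip{\cF_l\be_i}{\be_j}=0$ for all $l$ and all $i\ne j$.
\end{lemma}

\begin{proof}
The hypothesis forces $\dim\cH=\infty$. When the vectors are chosen successively, the orthogonality relations confine $\be_j$ to a closed subspace $W$ of finite codimension. It thus suffices to exclude an inequality
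\begin{equation}\label{sector}
\|\cR\be\|\,\|\be\|\le C\ip{\cR\be}{\be}\qquad\forall\be\in W .
\end{equation}
First, $\cR$ is not coercive on $W$. Otherwise $\cR_s^{1/2}$ would be bounded below on $W$, and so would have closed range. Being injective, it would be bounded below on $\cH$.

Hence there are unit vectors $\bv\in W$ with $\delta:=\ip{\cR\bv}{\bv}^{1/2}$ arbitrarily small. Under \eqref{sector}, $\|\cR\bv\|\le C\delta^2$. Fix a unit vector $\bu\in W$, and choose the sign of $\bv$ so that $\ip{\cR\bu}{\bv}\le0$. For $\be=\bv+\delta\bu$, the right side of \eqref{sector} is $O(\delta^2)$, while the left side is at least $(\delta\|\cR\bu\|-C\delta^2)(1-\delta)$. Since $\cR\bu\ne\bo$, this is impossible for small $\delta$.
\end{proof}

\begin{proposition}[Well-posedness]\label{p_well}
The following hold.

(i) If $\cQ$ is coercive, then $\cT$ is single-valued with full domain for every maximally monotone $\cA$.

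(ii) If $\cT$ is single-valued with full domain for every $\cA=\partial h$, $h\in\Gs$, then $\cQ$ is coercive.
\end{proposition}

\begin{proof}
(i) The operator $\cA+\cQ$ is maximally and strongly monotone.

(ii) Let $\|\be\|=1$, $c\ge0$ and $h=\iota_{\R\be}+\frac c2\|\cdot\|^2$. Then $\cT\bo=\{t\be:(\ip{\cQ\be}{\be}+c)t=0\}$. This is a singleton for every $c\geq 0$, so $\cQ$ is positive. Suppose that $\cQ$ is not coercive. Apply Lemma~\ref{l_orth} with $\cR=\cQ^\top$ and $\cF_1=\cQ$, and take $h=\iota_V$, where $V$ is the closed span of the $\be_j$. The relations $\cT\bb\in V$ and $\cQ(\bb-\cT\bb)\perp V$ give
\[
\ip{\cT\bb}{\be_j}=\ip{\bb}{\cQ^\top\be_j}\big/\ip{\cQ\be_j}{\be_j}.
\]
Thus the vectors $\cQ^\top\be_j/\ip{\cQ\be_j}{\be_j}$ are weakly bounded. Their norms are at least $j$, which contradicts the uniform boundedness principle.
\end{proof}

For coercive $\cQ$, put
\[
\cD:=\cQ^{-1},\qquad\cP:=\cM\cQ^{-1},\qquad\bg^k:=\cQ(\bb^k-\cT\bb^k).
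\]
Then \eqref{gen} is equivalent to
\begin{equation}\label{pd}
\bg^k\in\cA(\bb^k-\cD\bg^k),\qquad\bb^{k+1}=\bb^k-\cP\bg^k ,
\end{equation}
and $\cS=\cP^{-1}$ whenever $\cM$ is invertible.

We also need a perturbation estimate. Let $h,h'$ be differentiable convex functions with metric resolvents $\cT,\cT'$, and let $\mu$ be a coercivity constant of $\cQ$. Strong monotonicity of $\nabla h+\cQ$ gives
\begin{equation}\label{pert}
\mu\|\cT\bb-\cT'\bb'\|\le\|\cQ\|\,\|\bb-\bb'\|+\sup_\cH\|\nabla h-\nabla h'\|.
\end{equation}
Each individual iterate therefore depends continuously on $\nabla h$ in the uniform norm.

\subsection{An unbounded admissible polygon}
If $\cS$ is symmetric, the choice $\by=\bo$ in Definition~\ref{d_adm} shows that $\|\bx_j\|_\cS$ decreases. Otherwise, $\|\bx_j\|_\cS^2$ may grow in proportion to the area swept out in a plane on which $\cS$ is not symmetric. We let the planar component spiral towards the origin, slowly enough to sweep out infinite area. A second component keeps moving into new directions and restores the inequalities that the spiral alone would violate.

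\begin{proposition}\label{p_poly}
Let $\dim\cH=\infty$, and let $\cS$ be coercive and not symmetric. Then there is an $\cS$-admissible polygon with
\[
\dist(\bo,[\bx_{j-1},\bx_j])\to\infty\qquad\text{and}\qquad\sup_j\|\bx_j-\bx_{j-1}\|=\infty .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the vectors.} Take a plane on which $\ip\cdot\cdot_\cS$ is not symmetric, and a basis $\be,\be'$ of it that is orthonormal for $\cS_s$. After reordering,
\[
\ip{\be}{\be'}_\cS=-\ip{\be'}{\be}_\cS=:\theta>0 .
\]
Choose $\bu_0,\bu_1,\dots$ successively so that $\|\bu_l\|_\cS=1$ and $\ip{\bu_l}{\bv}_\cS=\ip{\bv}{\bu_l}_\cS=0$ for all $\bv\in\{\be,\be',\bu_0,\dots,\bu_{l-1}\}$. For an integer $p\ge2$, define $r>0$ by $r^2=p^3/(24(1+\theta))$, and put
\[
\by_j:=r\Big(\cos\frac jp\,\be+\sin\frac jp\,\be'\Big),\qquad
\bw_j:=\sum_{l=0}^{j-1}\min\{p,j-l\}\,\bu_l,\qquad\bz_j:=\by_j+\bw_j .
\]
We have $\ip{\by_j}{\by_i}_\cS=r^2\big(\cos\frac{i-j}p+\theta\sin\frac{i-j}p\big)$. For $j\ge p$, we also have $\bw_j-\bw_{j-1}=\bu_{j-p}+\dots+\bu_{j-1}$, and therefore
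\[
\kappa:=\ip{\bz_j-\bz_{j-1}}{\bz_j}_\cS=\frac{p(p+1)}2+r^2\Big(1-\cos\frac1p-\theta\sin\frac1p\Big)
\]
does not depend on $j$. As $p\to\infty$, the ratio $\kappa/p^2$ tends to $\frac12-\frac{\theta}{24(1+\theta)}$. Fix $p$ and $\nu$ with
\[
0<\kappa/p^2<\nu<\tfrac12 .
\]
Since $\|\bz_j\|_\cS^2=p^2j+O(1)$, there is $j_0\ge p$ such that $\kappa<(\nu/j)\|\bz_j\|_\cS^2$ for $j\ge j_0$.

\emph{Step 2: two inequalities.} For $j>j_0$, take any $\gamma_j\in[\nu/j,1/(2p)]$, and let $\bv_j:=\bz_j-\bz_{j-1}-\gamma_j\bz_j$. We claim that
\begin{equation}\label{two}
c_j:=-\ip{\bv_j}{\bz_j}_\cS>0,\qquad\ip{\bv_j}{\bz_i-\bz_j}_\cS\ge0\quad(i>j).
\end{equation}
The first holds because $c_j=\gamma_j\|\bz_j\|_\cS^2-\kappa$.

For the second, put $t:=\min\{i-j,p\}$. The coefficients of $\bw_i-\bw_j$ vanish for $l<j-p$. For $l=j-p+n$ with $0\le n<p$, the coefficient is $\min\{n,i-j\}\ge nt/p$. The coefficients of $\bw_j-\bw_{j-1}-\gamma_j\bw_j$ are at least $\frac12$ for $j-p\le l<j$, and vanish for $l\ge j$. So the $\bw$-components contribute to $\ip{\bv_j}{\bz_i-\bz_j}_\cS$ at least
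\[
\frac12\sum_{n=0}^{p-1}\frac{nt}p=\frac{(p-1)t}4\ge\frac{pt}8 .
\]
The contribution of the $\by$-components is, in absolute value, at most
\[
(1+\theta)\,\|\by_j-\by_{j-1}-\gamma_j\by_j\|_\cS\,\|\by_i-\by_j\|_\cS
\le(1+\theta)\,\frac{3r}{2p}\cdot\frac{2rt}p=\frac{pt}8 .
\]
There are no mixed terms, and \eqref{two} follows.

\emph{Step 3: the polygon.} Let $\lambda_{j_0}:=1$, $\lambda_j:=(1-\gamma_j)\lambda_{j-1}$ and $\bx_j:=\lambda_j\bz_j$. Then $\bx_j-\bx_{j-1}=\lambda_{j-1}\bv_j$. By \eqref{two}, for $i>j$,
\[
\ip{\bv_j}{\bo-\bx_j}_\cS=\lambda_jc_j,\qquad
\ip{\bv_j}{\bx_i-\bx_j}_\cS\ge(\lambda_j-\lambda_i)c_j\ge(\lambda_j-\lambda_{j+1})c_j .
\]
Hence $\{\bx_j\}_{j\ge j_0}$ is admissible, after shifting the index.

Choose $\gamma_j=1/(2p)$ if $j$ has the form $2^{n^2}$, and $\gamma_j=\nu/j$ otherwise. There are $o(\log j)$ exceptional indices up to $j$, so $\lambda_j=j^{-\nu+o(1)}$ and $\|\bx_j\|_\cS=j^{1/2-\nu+o(1)}\to\infty$. Moreover, $\|\bz_j-\bz_{j-1}\|_\cS$ is constant, which gives
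\[
\bx_j-\bx_{j-1}=-\gamma_j\bx_{j-1}+\lambda_j(\bz_j-\bz_{j-1})=-\gamma_j\bx_{j-1}+o(1).
\]
Since $\gamma_j\le\frac14$, the edges recede to infinity. The exceptional edges have unbounded length.
\end{proof}

\subsection{From polygons to orbits}

\begin{proposition}[Tracking a polygon]\label{p_track}
Let $\cQ$ and $\cP$ be coercive, $\cS=\cP^{-1}$ and $L>0$. Let $\{\bx_j\}$ be an $\cS$-admissible polygon with edge vectors $\bd_j:=\bx_j-\bx_{j-1}$. Then there are a convex $L$-smooth function $h\ge0$ and integers $k_1<k_2<\cdots$ such that the following hold for the orbit of $h$ from $\bb^0=\bx_0$.

(i) [Minimizer] $h(\bbstar)=0$ for some $\bbstar$ with $\|\bbstar\|\le1$.

(ii) [Iterates] $\dist(\bb^k,[\bx_{j-1},\bx_j])\le3$ for $k_j\le k\le k_{j+1}$.

(iii) [Objective value] For each $j\ge1$, some $k\in[k_j,k_{j+1}]$ satisfies $k\,h(\bb^k)\ge\frac14\|\bd_j\|_\cS^2-\|\cS\bd_j\|-\frac14$.
\end{proposition}

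\begin{proof}
Put $\ba_j:=-\cS\bd_j$ and $q_j:=\|\bd_j\|_\cS^2>0$. Then $-\cP\ba_j=\bd_j$ and $\ip{\ba_j}{\bd_j}=-q_j$. Admissibility reads
\begin{equation}\label{adm}
\ip{\ba_j}{\by-\bx_j}\le-m_j\qquad\text{for }\by\in\{\bo\}\cup\{\bx_i:i>j\}.
\end{equation}
Fix $\delta_j>0$ such that $\sum_{j}\delta_j\le1$ and $\|\ba_j\|\sum_{i\ge j}\delta_i<m_j$ for all $j$. Let $\varphi$ be the convex function on $\R$ with $\varphi(0)=0$ and $\varphi'(t)=\min\{1,t_+\}$. It satisfies $\varphi(t)\ge t-\frac12$.

We construct weights $\eps_j\in\,]0,1/q_j]$ and shifts $\bs_0=\bo,\bs_1,\dots$ with $\|\bs_j-\bs_{j-1}\|\le\delta_j$. Write
\[
\ell_j(\bb):=\ip{\ba_j}{\bb-\bx_j-\bs_{j-1}},\qquad h_j:=\sum_{i=1}^j\eps_i\,\varphi\circ\ell_i ,
\]
and let $\{\bb^k_j\}_k$ be the orbit of $h_j$ from $\bx_0$. The induction hypothesis is
\begin{equation}\label{ih}
\bb_j^k\to\bx_j+\bs_j\quad(k\to\infty),\qquad\text{and}\qquad\ell_j(\bx_j+\bs_j)\le0\ \text{ if }j\ge1 .
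\end{equation}
It holds for $j=0$, where $h_0=0$.

\emph{Step 1: choice of parameters.} Assume \eqref{ih} for $j-1$, and let $\Sigma:=[\bx_{j-1},\bx_j]+\bs_{j-1}$. By \eqref{adm} and the choice of the $\delta_i$, the functions $\ell_1,\dots,\ell_{j-2}$ are negative on $\Sigma$, hence within some positive distance of $\Sigma$.

Let $\eta>0$ be small. Choose $k_j$, larger than all times selected so far, such that $\bb^{k_j}_{j-1}$ is within $\eta$ of $\bx_{j-1}+\bs_{j-1}$. By \eqref{pert}, we can then choose $\eps_j\le\min\{\eta,1/q_j\}$ so small that
\begin{equation}\label{small}
\eps_j\big(\|\ba_j\|+\|\ba_j\|^2\big)\le2^{-j}L,\qquad
\|\bb^k_j-\bb^k_{j-1}\|\le\min\{\eta,2^{-j}\}\quad(k\le k_j).
\end{equation}
The constants in Step 2 may depend on $j$, but not on $\eta$, $k_j$, $\eps_j$ or $n$.

\emph{Step 2: motion along one edge.} Let $\{\bc^n\}$ be the orbit of $\eps_{j-1}\varphi\circ\ell_{j-1}+\eps_j\varphi\circ\ell_j$ from $\bc^0:=\bb_j^{k_j}$. For $j=1$, the first term is absent, and so are all terms with index $j-1$ that it produces. By \eqref{pd},
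\[
\bc^n=\bc^0+A_n\bd_{j-1}+B_n\bd_j,\qquad A_n:=\sum_{l<n}\alpha_l,\qquad B_n:=\sum_{l<n}\beta_l,
\]
where
\[
\alpha_n=\eps_{j-1}\varphi'(\ell_{j-1}(\tilde\bc^n)),\qquad
\beta_n=\eps_j\varphi'(\ell_j(\tilde\bc^n)),\qquad
\tilde\bc^n=\bc^n-\cD(\alpha_n\ba_{j-1}+\beta_n\ba_j).
\]
Here $\alpha_n\ge0$ and $0\le\beta_n\le\eps_j\le\eta$. We have $\ell_{j-1}(\bc^0)\le2\eta\|\ba_{j-1}\|$ by \eqref{ih}, $\ip{\ba_{j-1}}{\bd_j}<0$ by \eqref{adm}, and $\ip{\cD\ba_{j-1}}{\ba_{j-1}}>0$. Consequently, for some constant $C>0$,
\[
\ell_{j-1}(\tilde\bc^n)\le q_{j-1}(C\eta-A_n).
\]
As $\eps_{j-1}q_{j-1}\le1$, this gives $\alpha_n\le(C\eta-A_n)_+$, and so $A_n\le C\eta$ for all $n$. It follows that both $\bc^n$ and $\tilde\bc^n$ equal $\bx_{j-1}+\bs_{j-1}+B_n\bd_j+O(\eta)$. In particular,
\begin{equation}\label{ell}
\ell_j(\tilde\bc^n)=q_j(1-B_n)+O(\eta).
\end{equation}
Since $\beta_n\le\eta$, and $\beta_n=0$ unless \eqref{ell} is positive, we get $B_n\le1+O(\eta)$. Thus $\bc^n$ and $\tilde\bc^n$ stay within $O(\eta)$ of $\Sigma$. For small $\eta$, the omitted terms of $h_j$ vanish near every $\tilde\bc^n$, and hence $\bc^n=\bb_j^{k_j+n}$.

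The monotone sequences $A_n,B_n$ converge. Therefore $\alpha_n,\beta_n\to0$, and $\bc^n,\tilde\bc^n$ have a common limit, which we name $\bx_j+\bs_j$. From $\beta_n\to0$ we obtain $\ell_j(\bx_j+\bs_j)\le0$, which proves \eqref{ih}. Together with \eqref{ell}, it gives $\lim B_n=1+O(\eta)$, so $\|\bs_j-\bs_{j-1}\|=O(\eta)$.

Let $k_j':=k_j+n$, where $n$ is the first index with $B_n\ge\frac12$. Then $k'_j\ge1/(2\eps_j)$. We fix $\eta$ so small that $\|\bs_j-\bs_{j-1}\|\le\delta_j$, that every $\bc^n$ is within distance $1$ of $\Sigma$, and that $\bb_j^{k'_j}$ is within distance $1$ of the midpoint of $\Sigma$. The next time $k_{j+1}$ is taken larger than $k_j'$.

\emph{Step 3: the limit.} Let $\bbstar:=\lim_j\bs_j$ and $h:=\sum_j\eps_j\varphi\circ\ell_j$. For a finite polygon, these are the last shift and the last $h_j$. By \eqref{adm}, $\ell_j(\bbstar)<0$ for every $j$, so each term of $h$ vanishes at $\bbstar$. By \eqref{small}, the series of gradients converges uniformly, and $h$ is finite and $L$-smooth. This proves (i).

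By \eqref{pert}, $\bb^k=\lim_j\bb^k_j$. Then \eqref{small} gives $\|\bb^k-\bb_j^k\|\le1$ for $k\le k_{j+1}$. As $\|\bs_{j-1}\|\le1$, (ii) follows. For $k=k'_j$, we have $\ell_j(\bb^k)\ge q_j/2-2\|\ba_j\|$ and $k\,h(\bb^k)\ge\frac12\varphi(\ell_j(\bb^k))$, which proves (iii).
\end{proof}

\begin{theorem}[Divergence]\label{t_div}
Let $\dim\cH=\infty$, let $\cQ$ and $\cP=\cM\cQ^{-1}$ be coercive, and suppose that $\cP$ is not symmetric. Then, for every $\bb^0\in\cH$ and $L>0$, there is an $L$-smooth $h\in\Gs$ whose orbit satisfies
\[
\|\bb^k\|\to\infty\qquad\text{and}\qquad\limsup_{k\to\infty}k\big(h(\bb^k)-\min h\big)=\infty .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{p_track} to the polygon of Proposition~\ref{p_poly} for $\cS=\cP^{-1}$. The lower bound in Proposition~\ref{p_track}--(iii) is unbounded because $\sup_j\|\bd_j\|=\infty$. A translation of $h$ moves the starting point to $\bb^0$.
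\end{proof}

\section{The Banach--Picard iteration}

\subsection{Scheme}
In this section, $\cM=\cI$, $\cQ$ is coercive, and $\cA=\partial h$ with $h\in\Gs$. The iteration is
\begin{equation}\label{bp}
\cQ(\bb^{k-1}-\bb^k)\in\partial h(\bb^k),
\end{equation}
or equivalently,
\begin{equation}\label{vi}
h(\bb^k)-h(\by)\le\ip{\bb^{k-1}-\bb^k}{\bb^k-\by}_\cQ\qquad\forall\by\in\cH .
\end{equation}
Taking $\by=\bb^{k-1}$ shows that it is a descent method, with or without symmetry:
\begin{equation}\label{desc}
h(\bb^k)+\|\bb^k-\bb^{k-1}\|_\cQ^2\le h(\bb^{k-1}).
\end{equation}

\subsection{Convergence analysis}

\begin{theorem}[Necessity of symmetry]\label{t_bp}
If $\dim\cH=\infty$, the following are equivalent for \eqref{bp}.

(i) [Symmetry] $\cQ=\cQ^\top$.

(ii) [Convergence] For all $h\in\Gs$ and $\bb^0$, the orbit converges weakly to a minimizer.

(iii) [Boundedness] For all $h\in\Gs$ and $\bb^0$, the orbit has a bounded subsequence.

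(iv) [Rate] For all $h\in\Gs$ and $\bb^0$, $h(\bb^k)-\min h=O(1/k)$.
\end{theorem}

\begin{proof}
Under (i), the scheme is the proximal point algorithm for an equivalent inner product. So (ii) and (iv) hold by \cite{roc,guler}, and (ii) implies (iii). If (i) fails, Theorem~\ref{t_div} with $\cP=\cQ^{-1}$ contradicts both (iii) and (iv).
\end{proof}

\begin{remark}\label{r_quad}
Quadratic functions do not exhibit this divergence. Let $\cA$ be bounded, symmetric and positive semidefinite. After complexification, the numerical range of $\cQ$ lies in a sector of half-angle $\omega<\pi/2$. Thus $|\ip{(z\cQ+\cA)\bb}{\bb}|\ge c|z|\|\bb\|^2$ on each sector $|\arg z|\le\omega'<\pi-\omega$. It follows that $-\cQ^{-1}\cA$ generates a bounded analytic semigroup. By the Hille--Yosida theorem, the powers of $\cT=(\cI+\cQ^{-1}\cA)^{-1}$ are bounded.
\end{remark}

For symmetric $\cQ$, \cite[Theorem 3.2]{xue} gives the bound $\|\bb^0-\bbstar\|_\cQ^2/(2k)$ in every dimension. No such dimension-free bound survives a skew perturbation of rank two.

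\begin{corollary}[Finite dimension]\label{c_fin}
Let $\theta>0$, and let $\cQ=\cI+\theta(\be_2\be_1^\top-\be_1\be_2^\top)$ on $\R^n$. There are $a,c>0$, depending only on $\theta$, such that for every large $n$, some smooth convex $h$, some minimizer $\bbstar$, some $\bb^0\ne\bbstar$ and some $k\ge1$ satisfy
\[
h(\bb^k)-h(\bbstar)\ge\frac{c\,n^a}k\,\|\bb^0-\bbstar\|^2 .
\]
\end{corollary}

\begin{proof}
The vectors $\bz_j$ in the proof of Proposition~\ref{p_poly} exist in $\R^n$ for $j\le n-2$. Take $\gamma_j=\nu/j$ for $j<n-2$, and $\gamma_{n-2}=1/(2p)$. The norm of the first vertex does not depend on $n$, and the last edge has length of order $n^{1/2-\nu}$. Proposition~\ref{p_track} gives the claim with $a=1-2\nu$.
\end{proof}

\subsection{The rate exponent}
Define the normalized skew part of $\cQ$ and its essential norm by
\[
\cK:=\tfrac12\cQ_s^{-1/2}(\cQ-\cQ^\top)\cQ_s^{-1/2},\qquad
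\tau:=\inf\{\|\cK-\cC\|:\cC\text{ compact}\}.
\]
The change of variables $\bb\mapsto\cQ_s^{1/2}\bb$ turns $\cQ$ into $\cI+\cK$. We assume this form in the next two proofs.

The first theorem shows that a compact skew part, however large, costs less than any power of $k$. The reason is that weak limits of rescaled iterates are recession directions of $\Argmin h$, and can be used as comparison points in \eqref{vi}.

\begin{theorem}[Upper bound]\label{t_up}
Let $\sigma>1-(1+\tau^2)^{-1/2}$. For every $h\in\Gs$ and $\bb^0$, the orbit \eqref{bp} satisfies
\[
\|\bb^k\|^2+k\big(h(\bb^k)-\min h\big)=O(k^\sigma).
\]
\end{theorem}

\begin{proof}
We may assume $h(\bo)=\min h=0$. Choose $\theta>\tau$ such that $\rho:=(1+\theta^2)^{-1/2}$ satisfies $1-\rho<\sigma$. Write $\cK=\cK_0+\cK_1$, with $\|\cK_0\|\le\theta$ and $\cK_1$ compact. By taking skew parts, we may assume that $\cK_0$ is skew.

For $t\ge1$, let $\bb(t)$ and $v(t)$ be the piecewise linear interpolants of $\bb^k$ and $h(\bb^k)$. If $k-1<t<k$, then $h(\bb^k)\ge v(t)+\dot v(t)$ and $\bb^k=\bb(t)+(k-t)\dot\bb(t)$. So \eqref{desc} and \eqref{vi} give, at all noninteger times,
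\begin{equation}\label{cont}
\dot v\le-\|\dot\bb\|^2,\qquad v+\dot v\le-\ip{\dot\bb}{\bb-\by}_\cQ\quad\forall\by\in\Argmin h .
\end{equation}

\emph{Step 1: rescaling.} Let $U(t):=\|\bb(t)\|^2+tv(t)$, and suppose that $U(t)/t^\sigma$ is unbounded. Choose $t_n\to\infty$ such that the maximum of $U(t)/t^\sigma$ on $[1,t_n]$ is attained at $t_n$, and $R_n:=U(t_n)^{1/2}\to\infty$. For $s\in[1/t_n,1]$, put
\[
\bx_n(s):=\bb(t_ns)/R_n,\qquad v_n(s):=t_n\,v(t_ns)/R_n^2 .
\]
Then $\dot v_n\le-\|\dot\bx_n\|^2$, and
\begin{equation}\label{peak}
\|\bx_n(s)\|^2+sv_n(s)\le s^\sigma,\qquad\text{with equality at }s=1 .
\end{equation}
For $0<\delta<1$ and large $n$, it follows that
\begin{equation}\label{energy}
\int_\delta^1\|\dot\bx_n\|^2\,ds\le\int_\delta^1|\dot v_n|\,ds\le v_n(\delta)\le\delta^{\sigma-1}.
\end{equation}
Along a diagonal subsequence, $\bx_n$ converges weakly to some $\bx$ in each Sobolev space $H^1([\delta,1];\cH)$. In particular, $\bz_n(s):=\bx_n(s)-\bx(s)\rightharpoonup\bo$ for every $s\in\,]0,1]$, and $\|\bz_n(s)\|\le2s^{\sigma/2}$.

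For $\lambda\ge0$ and large $n$, convexity gives $h(\lambda\bx_n(s))\le\lambda h(\bb^1)/R_n\to0$. By weak lower semicontinuity, $\lambda\bx(s)\in\Argmin h$ for all $\lambda\ge0$. We may therefore take $\by=R_n\bx(s)$ in \eqref{cont} at time $t_ns$, and obtain
\begin{equation}\label{test}
v_n+\dot v_n/t_n\le-\ip{\dot\bx_n}{\bz_n}_\cQ .
\end{equation}

\emph{Step 2: a Lyapunov function.} Let $V_n:=\frac12\|\bz_n\|^2+sv_n$. Differentiating and using $\rho$ times \eqref{test}, we get, almost everywhere,
\[
\dot V_n\le\big\langle((1-\rho)\cI-\rho\cK_0)\dot\bx_n\,\big|\,\bz_n\big\rangle-s\|\dot\bx_n\|^2+(1-\rho)v_n+e_n,
\]
where $e_n:=|\ip{\dot\bx}{\bz_n}|+\|\dot\bx_n\|\,\|\cK_1^\top\bz_n\|+|\dot v_n|/t_n$. Compactness gives $\cK_1^\top\bz_n(s)\to\bo$ for every $s$. Hence $\int_\delta^1e_n\,ds\to0$, by \eqref{energy}, the Cauchy--Schwarz inequality and dominated convergence.

Since $\cK_0$ is skew,
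\[
\|(1-\rho)\cI-\rho\cK_0\|^2\le(1-\rho)^2+\rho^2\theta^2=2(1-\rho).
\]
The first two terms in the bound for $\dot V_n$ thus add up to at most $(1-\rho)\|\bz_n\|^2/(2s)$. This gives $\dot V_n\le(1-\rho)V_n/s+e_n$. As $V_n(\delta)\le3\delta^\sigma$, Gr\"onwall's lemma yields
\[
\limsup_{n\to\infty}V_n(s)\le3\,\delta^{\sigma-(1-\rho)}\qquad(\delta\le s\le1).
\]
Letting $\delta\to0$, we find that $v_n(s)\to0$ for every $s\in\,]0,1]$. By \eqref{peak} and \eqref{energy}, $\|\bx_n(1)\|\le\delta^{\sigma/2}+v_n(\delta)^{1/2}$ for every $\delta$ and large $n$. So $\bx_n(1)\to\bo$ as well. This contradicts the equality in \eqref{peak}.
\end{proof}

A skew part that is not compact does cost a power of $k$.

\begin{theorem}[Lower bound]\label{t_low}
Let $0<\theta<\tau$. In each of the following cases, there are $\rho\in\,]0,1[$, $c>0$, a Lipschitz convex function $h\ge0$ with $h(\bo)=0$, and an orbit \eqref{bp} such that $h(\bb^k)\ge c(k+1)^{-\rho}$ for all $k$.

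(i) [Small asymmetry] If $\theta\le\theta_0$, an absolute positive constant, then $\rho=1-\frac{\theta^2}{8\ln2}+O(\theta^4)$.

(ii) [Large asymmetry] If $\theta>6$, then $\rho<9/\theta$.
\end{theorem}

\begin{proof}
\emph{A stationary sequence.} Let $\Pi$ be the orthogonal projection onto a closed subspace $W$ of finite codimension. Then $\cK-\Pi\cK\Pi$ has finite rank, so $\|\Pi\cK\Pi\|\ge\tau>\theta$. Take a unit vector $\be\in W$ with $\|\Pi\cK\be\|>\theta$. Since $\Pi\cK\be\perp\be$ and $\dim W=\infty$, some unit vector $\be'\in W$ orthogonal to $\be$ has $\ip{\cK\be}{\be'}=\theta$. Choose such pairs $(\be_n,\be'_n)$ successively, each orthogonal to the earlier vectors and to their images under $\cK$.

Let $\mathbb P$ be a probability measure on $\R$. Expand the elements of the complex space $L^2(\mathbb P)$ in an orthonormal basis, and send the real and imaginary parts of the $n$th coefficient to multiples of $\be_n$ and $\be'_n$. This defines a real-linear isometry $J$ into $\cH$ with
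\[
\ip{Jf}{Jg}_\cQ=\mathrm{Re}\Big((1+\mathrm i\theta)\int f\bar g\,d\mathbb P\Big).
\]
The images $\bu_j$ of the functions $\omega\mapsto e^{\mathrm ij\omega}$ are unit vectors, and
\[
\ip{\bu_j}{\bu_{j+t}}_\cQ=F(t):=\int(\cos t\omega+\theta\sin t\omega)\,d\mathbb P(\omega).
\]

\emph{The function and its orbit.} Suppose that, for some $\lambda\in\,]1,\sqrt2[$, the sequence $\psi(t):=F(t)-\lambda F(t-1)$ satisfies
\begin{equation}\label{psi}
\psi(0)>0,\qquad\psi(t)\le\psi(0)(\lambda/2)^t\quad\forall t\in\Z,\quad\text{with equality at }t=1 .
\end{equation}
For $j\ge0$, define
\[
\bx_j:=\lambda^j\bu_j,\qquad\bg_j:=2^{-j}\cQ(\bx_j-\bx_{j+1}),\qquad
h:=\max\Big\{0,\ \sup_{j\ge0}\ip{\bg_j}{\cdot}\Big\}.
\]
The $\bg_j$ are bounded, so $h$ is Lipschitz. By \eqref{psi},
\[
\ip{\bg_j}{\bx_i}=2^{-j}\lambda^{i+j}\psi(i-j)\le\psi(0)(\lambda^2/2)^i ,
\]
with equality for $i=j$ and $i=j+1$. Hence $h=\ip{\bg_j}{\cdot}$ on $[\bx_j,\bx_{j+1}]$, and $\bg_j$ is a subgradient at every point of this segment. The sequence that starts at $\bx_0$ and traverses $[\bx_j,\bx_{j+1}]$ in $2^j$ equal steps therefore solves \eqref{bp}. It reaches $\bx_j$ at time $2^j-1$, with value $\psi(0)2^{-\rho j}$, where
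\[
\rho:=1-2\log_2\lambda .
\]
Since the values decrease, the stated bound follows. It remains to arrange \eqref{psi}. As $F(0)=1$, the equality at $t=1$ reads
\begin{equation}\label{root}
F(-1)\lambda^2-3\lambda+2F(1)=0 .
\end{equation}

(i) Let $\mathbb P$ be the exponential distribution with mean $\theta/4$, and let $s:=\theta^2/16$ be small. Then
\[
F(t)=\frac{1+4st}{1+st^2},\qquad
F(t)-F(t-1)=\frac{s\,(5-2t-4st(t-1))}{(1+st^2)(1+s(t-1)^2)} .
\]
We have $F(-1)=1-5s+O(s^2)$, $F(1)=1+3s+O(s^2)$ and $F(2)=1+4s+O(s^2)$. By the implicit function theorem, \eqref{root} has a root $\lambda=1+s+O(s^2)$. It gives the stated $\rho$, as well as $\psi(0)=4s+O(s^2)$ and $\psi(2)=O(s^2)$. So \eqref{psi} holds at $t=2$.

For $t\ge3$, we have $0<F(t)<F(t-1)$, and thus $\psi(t)<0$. For $t\le-1$, we have $-F(t-1)\le4s(|t|+1)$, and so
\[
\psi(t)\le s(5+2|t|)+4s(\lambda-1)(|t|+1)\le(2\lambda-1)\,s\,(5+2|t|).
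\]
At $t=-1$, this bound is $7s+O(s^2)$, whereas $\psi(0)(2/\lambda)=8s+O(s^2)$. Each further decrease of $t$ multiplies the bound by at most $9/7$, and multiplies $\psi(0)(\lambda/2)^t$ by $2/\lambda>9/7$. This proves \eqref{psi}.

(ii) Let $\mathbb P$ have density $(1+\sin\omega)/(2\pi)$ on $[-\pi,\pi]$. Then $F(\pm1)=\pm\theta/2$, and $F(t)=0$ for integers $|t|\ge2$. Equation \eqref{root} becomes $\lambda^2/2=1-3\lambda/\theta$, which has a root in $]1,\sqrt2[$ because $\theta>6$. Here $\psi(0)=1+\lambda\theta/2>0$, and $\psi(t)\le0$ for $t\notin\{0,1\}$. So \eqref{psi} holds. Finally, $3\lambda/\theta<\frac12$ gives $\rho=-\log_2(1-3\lambda/\theta)\le6\lambda/\theta<9/\theta$.
\end{proof}

\begin{corollary}[Rate exponent]\label{c_rate}
Let $\rho(\cQ)$ be the supremum of the $\rho\in[0,1]$ such that $h(\bb^k)-\min h=O(k^{-\rho})$ for all $h\in\Gs$ and $\bb^0$. There is an absolute constant $c>0$ such that
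\[
\frac1{\sqrt{1+\tau^2}}\le\rho(\cQ)\le\frac1{\sqrt{1+c\tau^2}} .
\]
In particular, $\rho(\cQ)=1$ if and only if $\cQ-\cQ^\top$ is compact.
\end{corollary}

\begin{proof}
The left inequality is Theorem~\ref{t_up}, and the right one is trivial for $\tau=0$. For $0<\tau\le18$, apply Theorem~\ref{t_low}--(i) with $\theta$ a small fixed multiple of $\tau$. This gives $\rho(\cQ)\le1-c_1\tau^2\le(1+2c_1\tau^2)^{-1/2}$ with an absolute $c_1>0$. For $\tau\ge18$, let $\theta\uparrow\tau$ in Theorem~\ref{t_low}--(ii) to get $\rho(\cQ)\le9/\tau\le(1+\tau^2/108)^{-1/2}$.
\end{proof}

\section{The generalized metric resolvent}\label{s_gen}

\subsection{Scheme}
We return to \eqref{gen}, with arbitrary linear operators $\cQ$ and $\cM$. We say that $(\cQ,\cM)$ \emph{solves} a class of operators if, for each $\cA$ in the class, $\cT$ is single-valued with full domain and every sequence \eqref{gen} converges weakly to a zero of $\cA$.

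We will use the following theorem of Bruck \cite{bruck}. That the limit is a fixed point also follows from Baillon's ergodic theorem \cite{baillon75}.

\begin{lemma}[Bruck]\label{l_bruck}
Let $\cN$ be a nonexpansive map of a Hilbert space into itself that has a fixed point. If $\cN^{k+1}\bb-\cN^k\bb\rightharpoonup\bo$, then $\cN^k\bb$ converges weakly to a fixed point of $\cN$.
\end{lemma}

\subsection{Convergence analysis}
Apart from symmetry, the necessary conditions can be detected by subspaces.

\begin{lemma}\label{l_sub}
Let $\cQ$ be coercive, and suppose that $(\cQ,\cM)$ solves the class of all $\partial\iota_V$, with $V$ a closed subspace. Then the following hold.

(i) $\cP$ and $2\cD-\cP$ are positive.

(ii) $\cP$ is coercive.
\end{lemma}

\begin{proof}
Let $\{\be_j\}$ be a finite or infinite orthonormal family with $\ip{\cP\be_i}{\be_j}=\ip{\cD\be_i}{\be_j}=0$ for $i\ne j$, and let $V$ be its orthogonal complement. Put $p_j:=\ip{\cP\be_j}{\be_j}$, $d_j:=\ip{\cD\be_j}{\be_j}>0$ and $t_j^k:=\ip{\bb^k}{\be_j}$. In \eqref{pd}, we have $\bg^k\in V^\perp$ and $\bb^k-\cD\bg^k\in V$. Therefore
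\[
\ip{\bg^k}{\be_j}=t_j^k/d_j,\qquad t_j^{k+1}=t_j^k-p_j\ip{\bg^k}{\be_j}=(1-p_j/d_j)\,t_j^k .
\]
By hypothesis, $t_j^k\to0$ as $k\to\infty$.

(i) Take a family consisting of one arbitrary unit vector. We get $0<p_1<2d_1$.

(ii) Otherwise, take the family from Lemma~\ref{l_orth}, for $\cR=\cP$ and the operators $\cP,\cD,\cP^\top\cP$. Summing the recursion gives
\[
\bb^0-\bb^k=\sum_j\frac{t_j^0-t_j^k}{p_j}\,\cP\be_j .
\]
The $\cP\be_j$ are orthogonal, and $\|\cP\be_j\|\ge jp_j$. So $\sup_k\|\bb^0-\bb^k\|\ge j|t_j^0|$ for every $j$. For $\bb^0=\sum_jj^{-2/3}\be_j$, the orbit is unbounded and cannot converge weakly.
\end{proof}

\begin{theorem}[Exact convergence conditions]\label{t_main}
For linear operators $\cQ,\cM$ on $\cH$, consider the following statements.

(i) [Monotone inclusions] $(\cQ,\cM)$ solves the class of all maximally monotone operators with a zero.

(ii) [Operator conditions] $\cM$ is invertible, $\cS=\cQ\cM^{-1}$ is symmetric and coercive, and $\cG=\cQ+\cQ^\top-\cM^\top\cQ$ is positive.

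(iii) [Convex minimization] $(\cQ,\cM)$ solves the class $\{\partial h:h\in\Gs\}$.

\noindent Then (i) and (ii) are equivalent. If $\dim\cH=\infty$, all three are equivalent.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). Since $\cQ+\cQ^\top=\cG+\cM^\top\cS\cM$, the operator $\cG$ is symmetric and $\cQ$ is coercive. Thus $\cT$ is well defined. The fixed points of $\cN:=\cI+\cM(\cT-\cI)$ are the zeros of $\cA$.

Given $\bb$ and $\bb'$, put $\br:=(\bb-\cT\bb)-(\bb'-\cT\bb')$. Monotonicity of $\cA$ gives $\ip{\cQ\br}{\bb-\bb'}\ge\ip{\cQ\br}{\br}$. As in \cite{hy12} and \cite[Lemma 5.2]{xue}, it follows that
\[
\|\cN\bb-\cN\bb'\|_\cS^2=\|\bb-\bb'\|_\cS^2-2\ip{\cQ\br}{\bb-\bb'}+\|\cM\br\|_\cS^2\le\|\bb-\bb'\|_\cS^2-\ip{\cG\br}{\br}.
\]
So $\cN$ is nonexpansive for the equivalent norm $\|\cdot\|_\cS$. Now let $\bb'$ be a zero of $\cA$. The inequality shows that $\bb^k$ is bounded, and that the bounded sequence $\br^k:=\cM^{-1}(\bb^k-\bb^{k+1})$ satisfies $\cG^{1/2}\br^k\to\bo$. Since $\cG^{1/2}$ is symmetric and injective, its range is dense, and hence $\br^k\rightharpoonup\bo$. Lemma~\ref{l_bruck} gives (i).

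(i)$\Rightarrow$(iii) is clear.

For the remaining implications, assume (iii). By Proposition~\ref{p_well} and Lemma~\ref{l_sub}, $\cQ$ and $\cP$ are coercive and $2\cD-\cP$ is positive. Thus $\cM=\cP\cQ$ is invertible and $\cS=\cP^{-1}$ is coercive. If $\cP$ is symmetric, then so is $\cS$, and
\[
\ip{\cG\bb}{\bb}=\ip{(2\cD-\cP)\cQ\bb}{\cQ\bb}>0\qquad(\bb\ne\bo),
\]
which proves (ii). It only remains to show that $\cP$ is symmetric.

If $\dim\cH=\infty$, this follows from (iii) and Theorem~\ref{t_div}. If $\dim\cH<\infty$, assume (i), and suppose that $\cJ:=\cP-\cP^\top\ne0$. For the skew operator $\cA=\eps\cJ$, the iteration \eqref{pd} is linear, with matrix $\cI-\eps\cP\cJ+O(\eps^2)$. Its determinant is
\[
1-\eps\tr(\cP\cJ)+O(\eps^2)=1+\tfrac\eps2\tr(\cJ^\top\cJ)+O(\eps^2).
\]
This exceeds $1$ for small $\eps>0$, so some orbit is unbounded, contrary to (i).
\end{proof}

\begin{remark}
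In finite dimension, positive and coercive mean the same, and (ii) is precisely the hypothesis of \cite[Theorem 5.3]{xue}. That hypothesis therefore cannot be weakened. In infinite dimension, its two parts behave differently: $\cS$ must be bounded away from zero, but $\cG$ need not be.
\end{remark}

\section{Further extension: a nonlinear metric}

\subsection{Scheme}
Let $\Phi:\cH\to\cH$ be $\mu$-strongly monotone, $L$-Lipschitz and continuously Fr\'echet differentiable. Replacing $\cQ$ by $\Phi$ gives the warped resolvent \cite{bc,gis} and the iteration
\begin{equation}\label{warp}
\bb^{k+1}:=(\partial h+\Phi)^{-1}\Phi(\bb^k).
\end{equation}
When $\Phi$ is a gradient, this is the Bregman proximal method \cite{ct}. We show that no other choice has the same guarantees.

\subsection{Convergence analysis}

\begin{theorem}[Necessity of the Bregman structure]\label{t_breg}
If $\dim\cH=\infty$, the following are equivalent for \eqref{warp}. In (ii) and (iii), the constant must be valid for all $h\in\Gs$, $\bbstar\in\Argmin h$, $\bb^0\in\cH$ and $k\ge1$.

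(i) [Potential] $\Phi=\nabla\phi$ for some function $\phi$.

(ii) [Stability] There is $C$ such that $\|\bb^k-\bbstar\|\le C\|\bb^0-\bbstar\|$.

(iii) [Rate] There is $C$ such that $h(\bb^k)-h(\bbstar)\le C\|\bb^0-\bbstar\|^2/k$.
\end{theorem}

\begin{proof}
Assume (i). The Bregman distance $B(\by,\bb):=\phi(\by)-\phi(\bb)-\ip{\Phi(\bb)}{\by-\bb}$ lies between $\frac\mu2\|\by-\bb\|^2$ and $\frac L2\|\by-\bb\|^2$. The three-point identity of \cite{ct} gives
\[
h(\bb^{k+1})-h(\by)\le B(\by,\bb^k)-B(\by,\bb^{k+1})-B(\bb^{k+1},\bb^k).
\]
With $\by=\bb^k$, this shows that the values decrease. With $\by=\bbstar$, summation gives $B(\bbstar,\bb^k)+k(h(\bb^k)-h(\bbstar))\le B(\bbstar,\bb^0)$. So (ii) and (iii) hold.

Conversely, assume (ii) or (iii). Fix $\bc\in\cH$, and put
\[
\cQ:=\Phi'(\bc),\qquad\Phi_\eps(\bb):=\big(\Phi(\bc+\eps\bb)-\Phi(\bc)\big)/\eps\quad(\eps>0).
\]
Then $\cQ$ is coercive. The maps $\Phi_\eps$ are $\mu$-strongly monotone and $L$-Lipschitz, and they converge pointwise to $\cQ$ as $\eps\to0$. Applying the assumed estimate to $\eps^2h((\cdot-\bc)/\eps)$ shows that it also holds for $\Phi_\eps$, with the same $C$.

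Let $\bb^k_\eps$ and $\bb^k$ be the iterates for $h$ with metrics $\Phi_\eps$ and $\cQ$, from the same starting point. Monotonicity of $\partial h$ gives
\[
\mu\|\bb_\eps^{k+1}-\bb^{k+1}\|\le\|\Phi_\eps(\bb_\eps^k)-\cQ\bb^k\|+\|\Phi_\eps(\bb^{k+1})-\cQ\bb^{k+1}\| .
\]
By induction, $\bb^k_\eps\to\bb^k$ for each $k$. Since $h$ is lower semicontinuous, the estimate passes to $\cQ$, and Theorem~\ref{t_bp} shows that $\cQ$ is symmetric. Thus $\Phi'$ is symmetric everywhere, and $\Phi$ is the gradient of $\bb\mapsto\int_0^1\ip{\Phi(t\bb)}{\bb}\,dt$.
\end{proof}

\section{Applications to first-order algorithms}

\subsection{Gradient methods}

\begin{example}[Preconditioned gradient method]
Let $\dim\cH=\infty$, and consider
\[
\bb^{k+1}:=\bb^k-\cP\nabla f(\bb^k).
\]
The convex $L$-smooth functions $f$ are exactly the Moreau envelopes, with parameter $1/L$, of proper lower semicontinuous convex functions $h$ \cite[Theorem 18.15]{book}. Then $\nabla f=L(\cI-\prox_{h/L})$ and $\Argmin f=\Argmin h$. So the method is \eqref{gen} with
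\[
\cA=\partial h,\qquad\cQ=L\cI,\qquad\cM=L\cP .
\]
By Theorem~\ref{t_main}, it converges weakly to a minimizer, for every $L$-smooth $f\in\Gs$ and every $\bb^0$, if and only if $\cP$ is symmetric and coercive and $\frac2L\cI-\cP$ is positive. In particular, no fixed step size $\alpha>0$ is safe for $\cP=\alpha(\cI+\cJ)$ when $\cJ\ne0$ is skew.
\end{example}

\subsection{Prediction-correction methods}

\begin{example}[All valid corrections]
Fix a coercive prediction metric $\cQ$. Condition (ii) of Theorem~\ref{t_main} holds if and only if
\[
\cM=\cQ^{-\top}\cC,\qquad\text{where $\cC$ is symmetric and coercive, and $\cQ+\cQ^\top-\cC$ is positive.}
\]
Indeed, with $\cC=\cQ^\top\cM$ invertible, we have $\cS=\cQ\cC^{-1}\cQ^\top$ and $\cG=\cQ+\cQ^\top-\cC^\top$. In finite dimension, this is the construction of \cite{hy22}. That construction thus yields every fixed linear correction that works for all monotone inclusions. Plain relaxation, $\cM=\gamma\cI$, works only if $\cQ$ is symmetric.
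\end{example}

\subsection{Augmented Lagrangian methods}

\begin{example}[Proximal ALM]
For the problem of minimizing $h(\bx)$ subject to $\bA\bx=\bo$, consider
\[
\left\lfloor\begin{array}{l}
\bo\in\partial h(\bx^{k+1})+\bA^\top(\beta\bA\bx^{k+1}-\bs^k)+\cR(\bx^{k+1}-\bx^k)\\
\bs^{k+1}:=\bs^k-\beta\bA\bx^{k+1}
\end{array}\right.
\]
with $\beta>0$ and $\cR$ coercive. Suppose that $V=\ker\bA$ is infinite-dimensional, and that the compression of $\cR$ to $V$ is not symmetric. If $h=+\infty$ outside $V$, $\bx^0\in V$ and $\bs^0=\bo$, then $\bs^k=\bo$ for all $k$. The primal step is then \eqref{bp} on $V$, with the compression of $\cR$ as metric. Theorem~\ref{t_div} gives a problem that has a saddle point and for which $\|\bx^k\|\to\infty$, whatever the penalty $\beta$.
\end{example}

Theorem~\ref{t_main} concerns pairs $(\cQ,\cM)$ that must work for all $\cA$, or for all $\partial h$. A metric tailored to a narrower class can be nonsymmetric and still converge. The primal-dual hybrid gradient method with a nonstandard extrapolation parameter is an example \cite{bug}. Our theorem shows that such a result has to use the structure of the class.

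\section{Conclusions}
We have found the exact conditions under which the generalized metric resolvent solves every solvable monotone inclusion. In infinite dimension, convex minimization already requires the same conditions. Any asymmetry of the metric destroys boundedness and the $O(1/k)$ rate, while a power of $k$ is lost precisely when the skew part is not compact. We have not determined the exact exponent within the interval of Corollary~\ref{c_rate}, nor the sharp growth in $n$ in Corollary~\ref{c_fin}. Both are left for future work.

\end{document}
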